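# A Short Proof of the Generalized Policy Improvement Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization methods that reuse samples need performance guarantees that can be estimated from old data. The generalized policy improvement lower bound of Queeney, Paschalidis, and Cassandras is such a guarantee. Its proof combines the performance difference lemma with a perturbation bound for state visitation distributions. We prove the same theorem, with the same constant, without either result. The difference between the future and current value functions satisfies a Bellman equation, and telescoping this difference along the reused trajectories produces the surrogate objective and one remainder term. The same Bellman equation bounds the remainder.

## 1 Introduction

Policy improvement bounds explain why small policy updates are reliable: the gain in performance is at least a surrogate objective minus a penalty for changing the policy. The classical bounds require fresh data from the current policy. Queeney, Paschalidis, and Cassandras [9, Theorem 1] showed that data from any mixture of recent policies can be used instead, and built Generalized Proximal Policy Optimization with Sample Reuse (GePPO) on this result.

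The theorem only involves the visitation distributions of policies that have already been run. Its proof, however, introduces the visitation distribution of the future policy, and most of the work goes into removing that distribution again by a perturbation argument. We show that this detour is unnecessary. Our contributions are as follows:

1. We prove the full theorem from the Bellman equations and one telescoping sum. The proof uses no auxiliary lemma, operator inverse, coupling, or comparison of visitation distributions.
2. We obtain along the way an exact formula for the error of the off-policy surrogate objective, which also gives the corresponding upper bound.

## 2 Related work

**Proofs based on visitation distributions.** Policy improvement bounds originate with Kakade and Langford [5], and were extended by Pirotta et al. [8] and Schulman et al. [10]. Achiam [1] and Achiam et al. [2] replaced the worst-case distance between policies with an expected distance, using a matrix perturbation bound that Dai and Gluzman [3] later sharpened. For off-policy data, Iwaki and Asada [4] treated a mixture of two policies with worst-case distances, and Queeney et al. [9] treated general mixtures with expected distances. Recent analyses of sample reuse [6, 12] still rely on the results of [2, 5]. Every proof of the generalized bound that we know takes this route.

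**Differences of value functions.** The closest work to ours is that of Tomczak et al. [11, Lemma 5]. They wrote the error of the on-policy surrogate objective exactly in terms of the difference between two state-action value functions, and related this identity to earlier on-policy bounds. When all data come from the current policy, our identity (5) is equivalent to theirs. Applying their identity to a prior policy does not give the generalized bound, because the advantage function and the value difference then refer to that prior policy. Achiam [1] also remarked that the penalty coefficient reflects the mismatch between a baseline and the value function of the future policy.

Our individual steps are standard. Equation (3) is the Bellman equation under potential-based reward shaping [7], estimate (4) is the usual Bellman residual bound (see, e.g., [13]), and the telescoping sum is the device behind [5, Lemma 6.1] and [1, Lemma 1]. Our contribution is to combine them so that the policy generating the data is independent of the two policies being compared.

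## 3 Preliminaries

**Reinforcement learning framework.** We use the notation of [9]. A Markov decision process has measurable state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $p$, reward $r$, initial distribution $\rho_0$, and discount rate $\gamma\in[0,1)$. We take $r$ to be bounded in the main text. Since [9] leaves integrability conditions implicit, the Appendix extends the proof to unbounded rewards.

For a stationary policy $\pi$, let $V^\pi(s)$ be the expected discounted return from $s$, and let $J(\pi)=\mathbb E_{s\sim\rho_0}[V^\pi(s)]$. Throughout, $s'$ denotes a next state drawn from $p(\cdot\mid s,a)$. The value function and the advantage function $A^\pi=Q^\pi-V^\pi$ satisfy

$$
V^\pi(s)=\mathop{\mathbb E}_{a\sim\pi(\cdot\mid s),\,s'}\big[r(s,a)+\gamma V^\pi(s')\big],
\qquad
A^\pi(s,a)=\mathop{\mathbb E}_{s'}\big[r(s,a)+\gamma V^\pi(s')\big]-V^\pi(s).
\tag{1}
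$$

The visitation distribution $d^\pi$ is the average of the laws of $(s_t,a_t)$ under $\pi$, started from $\rho_0$, with weights $(1-\gamma)\gamma^t$. We use the same symbol for its state marginal.

**Penalty term.** The penalty involves the quantities

$$
C^{\pi,\pi_k}=\sup_{s\in\mathcal S}\Big|\mathop{\mathbb E}_{a\sim\pi(\cdot\mid s)}\big[A^{\pi_k}(s,a)\big]\Big|,
\qquad
\operatorname{TV}(\pi,\mu)(s)=\frac12\int_{\mathcal A}\big|\pi(a\mid s)-\mu(a\mid s)\big|\,\mathrm da .
$$

As in [9], we assume that $\pi(a\mid s)$ vanishes wherever a prior policy $\pi_{k-i}(a\mid s)$ does, so that probability ratios can be used for importance sampling.

## 4 Generalized policy improvement lower bound

**Theorem 1** (Queeney et al. [9]). *Let $\pi_k$ be the current policy, and let $\nu$ be any distribution over the indices $i=0,\ldots,M-1$ of the policies $\pi_{k-i}$. Every future policy $\pi$ satisfies*

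$$
\begin{aligned}
J(\pi)-J(\pi_k)\ \ge\ &\frac1{1-\gamma}\mathop{\mathbb E}_{i\sim\nu}\left[\mathop{\mathbb E}_{(s,a)\sim d^{\pi_{k-i}}}\left[\frac{\pi(a\mid s)}{\pi_{k-i}(a\mid s)}A^{\pi_k}(s,a)\right]\right]\\
&-\frac{2\gamma C^{\pi,\pi_k}}{(1-\gamma)^2}\mathop{\mathbb E}_{i\sim\nu}\left[\mathop{\mathbb E}_{s\sim d^{\pi_{k-i}}}\big[\operatorname{TV}(\pi,\pi_{k-i})(s)\big]\right].
\end{aligned}
\tag{2}
$$

*Proof.* Consider the bounded function $W=V^\pi-V^{\pi_k}$. By (1),

$$
W(s)=\mathop{\mathbb E}_{a\sim\pi(\cdot\mid s),\,s'}\big[A^{\pi_k}(s,a)+\gamma W(s')\big].
\tag{3}
$$

Hence $\|W\|_\infty\le C^{\pi,\pi_k}+\gamma\|W\|_\infty$, that is,

$$
\|W\|_\infty\le\frac{C^{\pi,\pi_k}}{1-\gamma}.
\tag{4}
$$

Now let $\mathbb E$ denote expectation over $i\sim\nu$, $(s,a)\sim d^{\pi_{k-i}}$, and $s'$, and write $w=\pi(a\mid s)/\pi_{k-i}(a\mid s)$. Every trajectory satisfies $W(s_0)=\sum_{t\ge0}\gamma^t\big(W(s_t)-\gamma W(s_{t+1})\big)$. Averaging over the trajectories of $\pi_{k-i}$ and over $i\sim\nu$ gives

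$$
\begin{aligned}
(1-\gamma)\big(J(\pi)-J(\pi_k)\big)
&=\mathbb E\big[W(s)-\gamma W(s')\big]\\
&=\mathbb E\big[wA^{\pi_k}(s,a)\big]+\gamma\,\mathbb E\big[(w-1)W(s')\big],
\end{aligned}
\tag{5}
$$

where the second line substitutes (3) for $W(s)$, with actions reweighted by $w$.

Given $i$ and $s$, the mean of $|w-1|$ is $\int|\pi(a\mid s)-\pi_{k-i}(a\mid s)|\,\mathrm da=2\operatorname{TV}(\pi,\pi_{k-i})(s)$. By (4), the last term of (5) therefore has magnitude at most

$$
\frac{2\gamma C^{\pi,\pi_k}}{1-\gamma}\,\mathbb E\big[\operatorname{TV}(\pi,\pi_{k-i})(s)\big].
$$

Dividing (5) by $1-\gamma$ proves (2). $\square$

All expectations in the proof are finite, since $w$ is nonnegative with mean one and every other factor is bounded. Because we bounded the magnitude of the remainder, the surrogate objective plus the penalty term is also an upper bound on $J(\pi)-J(\pi_k)$. The case $M=1$ is the on-policy bound of [2, Corollary 1], which is thus a consequence of the argument and not an input to it.

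## 5 Comparison with existing proofs

**Steps that are removed.** For this comparison, take a finite state space and one prior policy $\mu$. Let $P_\pi$ be the state transition matrix of $\pi$, treat distributions as row vectors, and set $g(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}[A^{\pi_k}(s,a)]$. With its cited lemmas written out, the proof in [9] has the following steps:

1. Prove the performance difference lemma, $(1-\gamma)(J(\pi)-J(\pi_k))=d^\pi g$, by telescoping.
2. Add and subtract $d^\mu g$, and reduce the problem to $\|d^\pi-d^\mu\|_1$ by Hölder's inequality.
3. Express both visitation distributions through matrix inverses.
4. Derive the perturbation identity $d^\pi-d^\mu=\gamma\,d^\mu(P_\pi-P_\mu)(I-\gamma P_\pi)^{-1}$.
5. Bound the norm of the inverse by a Neumann series.
6. Bound $\|d^\mu(P_\pi-P_\mu)\|_1$ by the expected distance between the policies.
7. Introduce the probability ratio and average over prior policies.

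Our proof retains one telescoping sum and the reweighting in Step 7. Steps 3 and 4 disappear, Step 5 becomes the scalar inequality (4), and Steps 2 and 6 reduce to $|(w-1)W(s')|\le|w-1|\,\|W\|_\infty$.

One can also deduce Theorem 1 from [2, Theorem 1] by choosing the baseline $V^{\pi_k}$ and adding the performance difference lemma for $\mu$ and $\pi_k$. This saves nothing, since that theorem is proved by the same perturbation argument.

**Source of the simplification.** Both approaches estimate the same remainder,

$$
\gamma\,d^\mu(P_\pi-P_\mu)(I-\gamma P_\pi)^{-1}g .
$$

Existing proofs separate $g$ from the other factors, which leaves a difference of visitation distributions to be computed and bounded. However, $(I-\gamma P_\pi)^{-1}g$ is simply $V^\pi-V^{\pi_k}$, the function whose mean under $\rho_0$ we want to bound. By starting from this function, we never need to derive the product. For the same reason, our proof applies unchanged to continuous state and action spaces.

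## 6 Conclusion

The generalized policy improvement lower bound follows from using one Bellman equation twice: once to bound the difference between two value functions, and once to evaluate a telescoping sum along the reused data. The simplification does not make the guarantee less conservative, and the penalty coefficient remains large when $\gamma$ is close to one. Identity (5) shows that the error of the surrogate objective is determined by the covariance between the probability ratio and the change in value at the next state. Estimating this covariance from data is a possible route to less conservative guarantees.

## Appendix

### A Unbounded rewards

Bounded rewards can be replaced by a condition that the original proof also needs.

**Theorem 2.** *Allow $r$ to be unbounded. Suppose that the expectations defining the terms of (2) converge absolutely and that $C^{\pi,\pi_k}<\infty$. Suppose also that $V^{\pi_k}(s_t)$ is integrable along trajectories $\tau\sim\pi$ for every $t$, with*

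$$
\lim_{T\to\infty}\gamma^T\mathop{\mathbb E}_{\tau\sim\pi}\big[V^{\pi_k}(s_T)\big]=0 .
\tag{6}
$$

*Then (2) holds.*

*Proof.* With $g$ as in Section 5, define

$$
W(s)=\mathop{\mathbb E}_{\tau\sim\pi}\Big[\sum_{t\ge0}\gamma^t g(s_t)\ \Big|\ s_0=s\Big].
$$

Since $|g|\le C^{\pi,\pi_k}$, this function satisfies (4). Separating the first term of the sum gives (3). By (1) and (6),

$$
\begin{aligned}
\mathop{\mathbb E}_{s\sim\rho_0}[W(s)]
&=\lim_{T\to\infty}\mathop{\mathbb E}_{\tau\sim\pi}\Big[\sum_{t<T}\gamma^t r(s_t,a_t)+\gamma^TV^{\pi_k}(s_T)-V^{\pi_k}(s_0)\Big]\\
&=J(\pi)-J(\pi_k).
\end{aligned}
\tag{7}
$$

The proof of Theorem 1 after (4) uses only these three properties of $W$, so it applies without change. $\square$

The left-hand side of (7) equals $\mathbb E_{s\sim d^\pi}[g(s)]/(1-\gamma)$. Under the stated integrability, (6) is therefore equivalent to the performance difference lemma for $\pi$ and $\pi_k$, which is the first step of the proof in [9].

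Condition (6) cannot be dropped. Take $\gamma>0$ and states $0,1,2,\ldots$, starting from $0$. In state $n$, the agent either moves to $n+1$ with no reward, or stops, receives $\gamma^{-n}$, and enters an absorbing state with no further reward. Let $M=1$, let $\pi_k$ stop with probability $1/2$ in every state, and let $\pi$ never stop. Then $V^{\pi_k}(n)=\gamma^{-n}$ and $A^{\pi_k}\equiv0$. The right-hand side of (2) is zero, while $J(\pi)-J(\pi_k)=-1$.
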